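# A short proof of strong convergence for a hybrid relaxed CQ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Huang, Jiang, Xu and Wang proved that an inertial hybrid relaxed CQ algorithm converges strongly to a common solution of a split feasibility problem and a fixed-point problem for a demicontractive mapping $S$. We give a short, self-contained proof under the same hypotheses: a common solution exists, $I-S$ is demiclosed at zero, the constraint functions have subdifferentials bounded on bounded sets, and the parameters satisfy their control conditions. The proof applies one energy inequality along one subsequence. It needs no preliminary bound on the iterates and no convergence lemma for recursive inequalities. An example shows that the hypothesis on the subdifferentials cannot be omitted in infinite dimensions.

**Keywords:** split feasibility problem; demicontractive mapping; relaxed CQ algorithm; inertial method; strong convergence

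**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K10

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point of

$$\Delta=\{x\in C: Ax\in Q\}.$$

Its basic solution method is Byrne's CQ iteration [2],

$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big).$$

López et al. [3] found a rule for $\tau_n$ that does not involve $\|A\|$. For sublevel sets

$$C=\{x\in H_1:\phi(x)\le0\},\qquad Q=\{y\in H_2:\varphi(y)\le0\},\tag{1.1}$$

Yang [4], building on Fukushima [5], projected onto half-spaces containing $C$ and $Q$ instead.

Qin and Wang [6] and Wang et al. [7] required the solution to be a fixed point of a nonexpansive, respectively quasi-nonexpansive, mapping $S$. Wang, Huang, Jiang, Xu and Wang [8] combined these devices with Tian's hybrid step [9] and allowed $S$ to be demicontractive. Their strong convergence theorem [8, Theorem 3.1] is the subject of this paper.

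The proof in [8] first bounds the iterates by induction, using a contraction estimate for the hybrid step. It then derives two recursions for the error and applies a lemma of He and Yang [10]. Berinde [11] follows the same plan for a related method with exact projections. There are also general convergence theorems for iterations driven by sequences of strongly quasi-nonexpansive mappings [12–14], and a recent treatment of the Halpern case in $\mathbb R^n$ [15]. A reduction to such a theorem would leave the main convergence argument inside the cited result.

We prove the full theorem directly. Three things make the proof shorter.

1. Completing squares once bounds all the residuals of the projection step.
2. We expand the error around the new iterate $x_{n+1}$. One inequality then replaces the contraction estimate and both recursions.
3. We use this inequality only at steps where the error stays away from zero and decreases by at most $o(\alpha_n)$, where $\alpha_n$ is the hybrid step size. At those steps it gives boundedness, vanishing residuals and a contradiction.

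The idea of examining steps where the error fails to decrease comes from Maingé [16]; see also [10,15,17]. Our Lemma 2.2 is a variant that incorporates the summation argument familiar from Xu's lemma [18]. The step-size estimate comes from [3]. The residual bound is a direct form of the usual calculus of strongly quasi-nonexpansive mappings (see [14, Section 2.1]), and the weak limit is identified as in [3,4,8]. Our contribution is the arrangement of the argument, chiefly the combination of items 2 and 3.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\operatorname{Fix}(S)$ for the fixed-point set of $S$. The projection onto a nonempty closed convex set $D$ is characterized by

$$P_Dx\in D,\qquad \langle x-P_Dx,\;P_Dx-r\rangle\ge0\quad\forall r\in D.\tag{2.1}$$

**Definition 2.1.** Let $S,F:H\to H$.

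(i) $S$ is *$\alpha$-demicontractive*, $0\le\alpha<1$, if $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-r\|^2\le\|x-r\|^2+\alpha\|x-Sx\|^2$ for all $x\in H$ and $r\in\operatorname{Fix}(S)$. After expansion, this inequality reads

$$2\langle x-Sx,\;x-r\rangle\ge(1-\alpha)\|x-Sx\|^2.\tag{2.2}$$

(ii) $I-S$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $Sz=z$.

(iii) $F$ is *$m$-strongly monotone*, $m>0$, if $\langle Fx-Fy,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$.

(iv) $F$ is *$k$-contractive* if it is $k$-Lipschitz with $0\le k<1$.

The first lemma is classical and serves only to define the limit.

**Lemma 2.1.** *(i) The fixed-point set of a demicontractive mapping is closed and convex.*

*(ii) If $F$ is $M$-Lipschitz and $m$-strongly monotone, and $\Omega$ is nonempty, closed and convex, then exactly one $x^*\in\Omega$ satisfies $\langle Fx^*,z-x^*\rangle\ge0$ for all $z\in\Omega$.*

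*Proof.* (i) A point $r$ is fixed if and only if it satisfies (2.2) for every $x$; for the "if" part, take $x=r$. Each of these conditions is a continuous affine inequality in $r$.

(ii) For $s>0$ we have $\|(I-sF)x-(I-sF)y\|^2\le(1-2sm+s^2M^2)\|x-y\|^2$. Thus $P_\Omega(I-sF)$ is a contraction for small $s$, and it has a unique fixed point. By (2.1), its fixed points are exactly the solutions. $\square$

**Lemma 2.2.** *Let $t_n\ge0$, $\alpha_n>0$, $\sum_n\alpha_n=\infty$ and $0<\eta<\limsup_n t_n\le\infty$. Then, for every $c>0$, there are infinitely many $n$ such that*

$$t_{n+1}>\eta\qquad\text{and}\qquad t_n\le t_{n+1}+c\alpha_n.$$

*Proof.* Otherwise there is $N$ such that, for $n\ge N$, the inequality $t_{n+1}>\eta$ implies $t_n>t_{n+1}+c\alpha_n>\eta$. Working backwards from any $l>N$ with $t_l>\eta$ gives $t_N>c\sum_{n=N}^{l-1}\alpha_n$. This is impossible, since $l$ can be arbitrarily large. $\square$

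## 3. Results

Let $C$ and $Q$ be given by (1.1), where $\phi:H_1\to\mathbb R$ and $\varphi:H_2\to\mathbb R$ are convex, subdifferentiable and weakly lower semicontinuous. We assume that $\partial\phi$ and $\partial\varphi$ are bounded on bounded sets. These are the standing assumptions of [8], where boundedness is stated in Section 1 and used in (3.25) and (3.27). The control conditions and the algorithm are also those of [8].

- $(C_1)$ $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- $(C_2)$ $\beta_n\in[0,1]$ and $\limsup_n\beta_n<1$.
- $(C_3)$ $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$.
- $(C_4)$ $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$.
- $(C_5)$ $\sigma_n\in(0,1-\alpha]$ and $\liminf_n\sigma_n>0$.
- $(C_6)$ $\rho_n\in(0,4)$ and $\inf_n\rho_n(4-\rho_n)>0$.

**Algorithm 1.** Fix $x_0,x_1\in H_1$, $\mu\ge0$ and $\tau,\lambda>0$. For $n\ge1$, carry out the following steps.

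*Step 1.* Put $d_n=x_n+\mu_n(x_n-x_{n-1})$, where $\mu_n=\min\{\mu,\varepsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\mu_n=\mu$ otherwise.

*Step 2.* Choose $\vartheta_n\in\partial\phi(x_n)$ and $\chi_n\in\partial\varphi(Ax_n)$, and put

$$C_n=\{x:\phi(x_n)\le\langle\vartheta_n,x_n-x\rangle\},\qquad Q_n=\{y:\varphi(Ax_n)\le\langle\chi_n,Ax_n-y\rangle\}.$$

Let $w_n=(I-P_{Q_n})Ad_n$. Set $\tau_n=\rho_n\|w_n\|^2/(2\|A^*w_n\|^2)$ if $A^*w_n\ne0$, and $\tau_n=\tau$ otherwise. Put

$$y_n=P_{C_n}\Big((1-\delta_n)(d_n-\tau_nA^*w_n)+\delta_n\big((1-\sigma_n)d_n+\sigma_nSd_n\big)\Big).$$

*Step 3.* Put $x_{n+1}=\alpha_n\lambda g(x_n)+\beta_nd_n+\big((1-\beta_n)I-\alpha_nB\big)y_n$.

**Theorem 3.1** ([8, Theorem 3.1]). *Under the standing assumptions, let $S,g,B:H_1\to H_1$. Suppose that $S$ is $\alpha$-demicontractive with $I-S$ demiclosed at zero, $g$ is $k$-contractive, and $B$ is $L$-Lipschitz and $\bar\lambda$-strongly monotone, with $k\lambda<\bar\lambda$. Suppose also that $(C_1)$–$(C_6)$ hold and that $\Omega:=\operatorname{Fix}(S)\cap\Delta\ne\emptyset$. Then the iterates of Algorithm 1 converge strongly to the unique $x^*\in\Omega$ satisfying*

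$$\langle(B-\lambda g)x^*,\;z-x^*\rangle\ge0\qquad\forall z\in\Omega.\tag{3.1}$$

In [8] the condition on $\lambda$ is $k\lambda<\bar\lambda-L^2\iota/2$, where $\iota\in(0,2\bar\lambda/L^2)$ does not enter the iteration. Such an $\iota$ exists exactly when $k\lambda<\bar\lambda$.

*Proof.* The operator $F=B-\lambda g$ is Lipschitz and $m$-strongly monotone with $m=\bar\lambda-k\lambda$. Hence $x^*$ exists and is unique by Lemma 2.1. The subgradient inequality gives $x^*\in C_n$ and $Ax^*\in Q_n$, and Step 1 gives $\|d_n-x_n\|\le\varepsilon_n$. Throughout, $n$ is sufficiently large, and constants in $O(\cdot)$ do not depend on $n$.

**The residuals.** Let $D_n=\|d_n-x^*\|^2-\|y_n-x^*\|^2$. We claim that $D_n\ge0$ and

$$\|d_n-y_n\|+\|d_n-Sd_n\|+\|w_n\|=O\big(\sqrt{D_n}\big).\tag{3.2}$$

Write

$$p=\tau_nA^*w_n,\qquad q=\sigma_n(d_n-Sd_n),\qquad v=(1-\delta_n)p+\delta_nq,\qquad e=d_n-y_n.$$

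By (2.1), $\langle A^*w_n,d_n-x^*\rangle=\langle w_n,Ad_n-Ax^*\rangle\ge\|w_n\|^2$. In particular, $A^*w_n=0$ forces $w_n=0$, so $2\|p\|\,\|A^*w_n\|=\rho_n\|w_n\|^2$ in both cases of the definition of $\tau_n$. These relations give the first two inequalities below, and (2.2) with $\sigma_n\le1-\alpha$ gives the third:

$$\rho_n\|w_n\|\le2\|A\|\|p\|,\qquad 2\langle p,d_n-x^*\rangle\ge\frac4{\rho_n}\|p\|^2,\qquad 2\langle q,d_n-x^*\rangle\ge\|q\|^2.\tag{3.3}$$

Since $y_n=P_{C_n}(d_n-v)$, (2.1) also gives $\langle e-v,y_n-x^*\rangle\ge0$. Therefore

$$\begin{aligned}
D_n&=\|e\|^2+2\langle e,y_n-x^*\rangle\\
&\ge\|e\|^2-2\langle v,e\rangle+2\langle v,d_n-x^*\rangle\\
&\ge(1-\delta_n)\frac{4-\rho_n}{\rho_n}\|p\|^2+(1-\delta_n)\|e-p\|^2+\delta_n\|e-q\|^2.
\end{aligned}$$

By $(C_4)$–$(C_6)$, the three coefficients, as well as $\rho_n$ and $\sigma_n$, are bounded below by a positive constant. Thus $D_n\geq0$, and $p$, $e$, $q$ are, in turn, $O(\sqrt{D_n})$. With the first inequality in (3.3), this proves (3.2).

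**The energy inequality.** Put

$$t_n=\|x_n-x^*\|,\qquad u_n=\beta_nd_n+(1-\beta_n)y_n,\qquad h_n=By_n-\lambda g(x_n).$$

Convexity of $\|\cdot\|^2$ gives

$$\|u_n-x^*\|^2\le(t_n+\varepsilon_n)^2-(1-\beta_n)D_n.$$

Step 3 says that $u_n=x_{n+1}+\alpha_nh_n$. Expanding the left side accordingly, we obtain

$$R_n^2+2\alpha_n\langle h_n,x_{n+1}-x^*\rangle\le(t_n+\varepsilon_n)^2-t_{n+1}^2,\tag{3.4}$$

where $R_n=\big((1-\beta_n)D_n+\|u_n-x_{n+1}\|^2\big)^{1/2}$.

By $(C_2)$, the residuals in (3.2) are $O(R_n)$. Moreover, $u_n$ lies on the segment $[d_n,y_n]$, and $\|u_n-x_{n+1}\|\le R_n$. Hence

$$\operatorname{diam}\{x_n,d_n,y_n,x_{n+1}\}=O(R_n+\varepsilon_n).\tag{3.5}$$

As $B$ and $g$ are Lipschitz, $\|h_n-Fx_{n+1}\|\le K(R_n+\varepsilon_n)$ for some constant $K$.

**The contradiction.** Suppose that $t_n\not\to0$. Lemma 2.2 with $c=1,\frac12,\frac13,\dots$ provides $\eta>0$ and indices $n_1<n_2<\cdots$ such that

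$$t_{n_i+1}>\eta,\qquad t_{n_i}\le t_{n_i+1}+\alpha_{n_i}/i.$$

From now on, $n$ runs through these indices only. By $(C_3)$ and $t_{n+1}>\eta$, we have $t_n+\varepsilon_n\le(1+o(\alpha_n))t_{n+1}$. So the right side of (3.4) is at most $o(\alpha_n)t_{n+1}^2$. Replacing $h_n$ by $Fx_{n+1}$ changes the left side by at most

$$2K\alpha_n(R_n+\varepsilon_n)t_{n+1}\le\frac12R_n^2+\Big(2K^2\alpha_n^2+\frac{2K\alpha_n\varepsilon_n}{\eta}\Big)t_{n+1}^2=\frac12R_n^2+o(\alpha_n)t_{n+1}^2.$$

Make this replacement, divide by $2\alpha_n$, and use $\langle Fx_{n+1}-Fx^*,x_{n+1}-x^*\rangle\ge mt_{n+1}^2$. For large $n$, we get

$$\frac{R_n^2}{4\alpha_n}+\frac m2\,t_{n+1}^2\le\langle Fx^*,\;x^*-x_{n+1}\rangle.\tag{3.6}$$

The right side is at most $\|Fx^*\|t_{n+1}$. Hence $t_{n+1}\le2\|Fx^*\|/m$, and then $R_n^2=O(\alpha_n)\to0$. Pass to a further subsequence with $x_{n+1}\rightharpoonup z$. By (3.5), also $x_n\rightharpoonup z$ and $d_n\rightharpoonup z$, and the residuals in (3.2) tend to zero. Demiclosedness gives $Sz=z$.

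Along this subsequence $x_n$ is bounded, and so are $\vartheta_n$ and $\chi_n$. Since $y_n\in C_n$ and $Ad_n-w_n\in Q_n$,

$$\phi(x_n)\le\langle\vartheta_n,x_n-y_n\rangle\to0,\qquad \varphi(Ax_n)\le\langle\chi_n,A(x_n-d_n)+w_n\rangle\to0.$$

Weak lower semicontinuity gives $\phi(z)\le0$ and $\varphi(Az)\le0$, so $z\in\Omega$. Now (3.6) and (3.1) yield

$$0<\frac m2\,\eta^2\le\langle Fx^*,x^*-z\rangle\le0.$$

This contradiction proves that $x_n\to x^*$. $\square$

**Remark 3.1.** The proof uses Step 1 only through $\|d_n-x_n\|\le\varepsilon_n$. Of $B$ and $g$ it uses only that both are Lipschitz and that $B-\lambda g$ is strongly monotone. The conclusion therefore holds under these weaker conditions, with the other hypotheses unchanged.

## 4. An example

Boundedness of the subdifferentials is a standing assumption in [8], but it is not repeated in the statement of the theorem there. The following example shows that it cannot be omitted. It plays no part in the proof above.

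**Example 4.1.** On $H_1=H_2=\mathbb R\times\ell^2$, define

$$\phi(s,\xi)=\sup_{j\ge1}\max\{s+\xi_j,\ \xi_j^{4j}\}.$$

This function is convex and weakly lower semicontinuous, and it is finite because $\xi_j\to0$. A finite lower semicontinuous convex function on a Hilbert space is everywhere subdifferentiable [19]. Here $C=\{(s,0):s\le0\}$.

Take $\varphi\equiv0$, $A=B=S=I$, $g\equiv u:=(32,0)$ and $x_0=x_1=(16,0)$. Let

$$\lambda=\tau=\sigma_n=1,\quad \mu=\beta_n=0,\quad \delta_n=\tfrac12,\quad \rho_n=2,\quad \alpha_n=\tfrac1{n+1},\quad \varepsilon_n=\alpha_n^2.$$

Every hypothesis of Theorem 3.1 other than boundedness of $\partial\phi$ holds, with $\alpha=k=0$. We have $x^*=P_Cu=0$, and Algorithm 1 becomes

$$x_{n+1}-u=\frac n{n+1}\,(P_{C_n}x_n-u).$$

Write $x_n=(s_n,\xi^{(n)})$, and choose the subgradients as follows.

- If $\phi(x_n)=s_n$, take the gradient of $s+\xi_n$ and call the step *long*. The projection replaces $s_n$ by $s_n/2$ and $\xi^{(n)}_n=0$ by $-s_n/2$.
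- Otherwise, take the gradient of a term $\xi_j^{4j}$ attaining the supremum and call the step *short*. The projection multiplies $\xi^{(n)}_j$ by $1-1/(4j)$.

By induction, $0<s_n<32$, all $\xi^{(n)}_j\le0$, and $\xi^{(n)}_j=0$ for $j\ge n$. So the chosen term exists and equals $\phi$ at $x_n$, and its gradient belongs to $\partial\phi(x_n)$.

Suppose that step $j$ is long and $s_j\ge16$, as is true for $j=1$. Then $s_{j+1}\ge8$, and for $j<n\le2j$,

$$|\xi^{(n)}_j|\ge8\cdot\frac jn\Big(1-\frac1{4j}\Big)^j\ge8\cdot\frac12\cdot\frac34=3.$$

Thus $\phi(x_n)\ge81>s_n$, and all these steps are short. Consequently

$$32-s_{2j+1}=\frac j{2j+1}\Big(32-\frac{s_j}2\Big)<16.$$

Short steps increase $s_n$, so the next long step, if there is one, again starts with first coordinate at least $16$. Hence $s_n\ge8$ for all $n$, and $x_n$ does not converge to $x^*$, even weakly.

## 5. Conclusions

The strong convergence theorem of [8] follows, under its original hypotheses, from the residual bound (3.2), the energy inequality (3.4) and an elementary choice of subsequence. Boundedness is needed only along that subsequence, where it follows from the same inequality (3.6) that finishes the proof. Example 4.1 shows that, for arbitrary choices of subgradients in infinite dimensions, the standing boundedness assumption cannot be dropped.

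## References

1. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algor.*, **8** (1994), 221–239.
2. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.
3. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
4. Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.*, **20** (2004), 1261–1266.
5. M. Fukushima, A relaxed projection method for variational inequalities, *Math. Program.*, **35** (1986), 58–70.
6. X. Qin, L. Wang, A fixed point method for solving a split feasibility problem in Hilbert spaces, *RACSAM* (2019). https://doi.org/10.1007/s13398-017-0476-6
7. Y. H. Wang, T. T. Xu, J. C. Yao, B. N. Jiang, Self-adaptive method and inertial modification for solving the split feasibility problem and fixed-point problem of quasi-nonexpansive mapping, *Mathematics*, **10** (2022), 1612.
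8. Y. Wang, B. Huang, B. Jiang, T. Xu, K. Wang, A general hybrid relaxed CQ algorithm for solving the fixed-point problem and split-feasibility problem, *AIMS Mathematics*, **8** (2023), 24310–24330.
9. M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, **73** (2010), 689–694.
10. S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, **2013** (2013), 942315.
11. V. Berinde, An inertial self-adaptive algorithm for solving split feasibility problems and fixed point problems in the class of demicontractive mappings, *J. Inequal. Appl.*, **2024** (2024), 82.
12. S. Saejung, K. Wongchan, Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces, *Abstr. Appl. Anal.*, **2013** (2013), 174302.
13. K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), 17.
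14. A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, *Optimization*, **66** (2017), 417–437.
15. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.
16. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
17. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
18. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.
19. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
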